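\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LRU}{\mathrm{LRU}}
\newcommand{\TTL}{\mathrm{TTL}}

\title{A Short Proof of the Convergence of the\\ TTL Approximation for an LRU Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hit probabilities of an LRU cache are commonly estimated by those of a TTL cache with the same mean occupancy. Jiang, Nain and Towsley proved that the error vanishes as the cache grows, for independent stationary and ergodic request processes. They assume that the normalized inter-request distributions are equicontinuous and have a common lower bound on their tails, and that the popularity tail does not drop abruptly near the cache size. We give a short proof of this theorem from one second-moment bound and one chord inequality for a concave function. We exclude a single endpoint value in the popularity condition, which the original proof also does not cover and at which we show the statement to be false. Under either of the two Lipschitz-type conditions of the original paper, the same argument removes the logarithm from its rate of convergence.
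\end{abstract}

\section{Introduction}

The least recently used (LRU) policy is easy to run but hard to evaluate, because the fate of a request depends on the requests for all other contents. A time-to-live (TTL) cache has no such coupling: it keeps each content for a fixed time after its latest request. The TTL approximation replaces an LRU cache by the TTL cache whose mean occupancy equals the LRU capacity. The corresponding timer value is called the characteristic time.

The approximation originates with Fagin \cite{Fagin}, who proved it asymptotically exact for the aggregate miss ratio under independent references. Che, Tung and Wang \cite{Che} used characteristic times for Poisson requests, and Fricker, Robert and Roberts \cite{FRR} explained their accuracy by a Gaussian approximation. Hirade and Osogami \cite{HO} proved convergence for individual contents when requests are Poisson and there are finitely many content types. Garetto, Leonardi and Martina \cite{GLM} formulated the approximation for renewal requests. Limit theorems are also available for other workloads, such as shot noise requests \cite{LT} and multi-turn conversations \cite{GSY}.

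For independent stationary and ergodic requests, the convergence theorem is due to Jiang, Nain and Towsley \cite[Proposition 4.4]{JNT}, and we know of no other proof at that level of generality. They first bound the characteristic time from both sides. From these bounds they derive a lower bound on the TTL miss rate throughout a neighborhood of that time. Kolmogorov's exponential inequality then shows that the random LRU eviction time is concentrated. Finally, they enclose the LRU cache between two perturbed TTL caches.

The purpose of this paper is to give a simpler proof. We submit the same request to both caches and condition on the time since the previous request for that content. The two caches can disagree only if the capacity lies between a sum of independent indicators and the mean TTL occupancy for that time. A second moment bounds the probability of this event. It remains to show that the mean occupancy moves away from the capacity as the timer moves away from the characteristic time. By concavity, it is enough to check this at \emph{one} timer value. The eviction time, the miss rate, the upper bound on the characteristic time and the exponential inequality all drop out of the proof.

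We work under the assumptions of \cite{JNT}, recalled in Sections \ref{sec:model} and \ref{sec:overview}, with one correction. A parameter $\kappa_2$ in the popularity condition ranges there over $[0,1]$. We prove the theorem for every $\kappa_2<1$, which is also what the original proof requires, and give a counterexample for $\kappa_2=1$. Under the two Lipschitz-type conditions of \cite{JNT}, our argument gives errors $O(C^{-1/4})$ and $O(C^{-1/2})$ for a cache of size $C$. These improve on the earlier bounds $O((\log C/C)^{1/4})$ and $O((\log C/C)^{1/2})$.

Several ingredients are borrowed. Concentration of the number of distinct contents in a window already underlies \cite{Fagin}. Conditioning on the time since the last request, so as to obtain independent indicators, is standard in the analysis of move-to-front lists \cite{FH,Jel}. Concavity of the mean occupancy goes back to Denning and Schwartz \cite{DS} and is also used in \cite{JNT}. From \cite{JNT} we take the first inequality in \eqref{eq:tailmass}, the split of the contents at rank $\lceil\kappa_1C\rceil$, and the case distinction behind Lemma \ref{lem:window}. All of these are proved here as needed. The only results quoted without proof are textbook properties of stationary point processes.

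Section \ref{sec:model} describes the model and Section \ref{sec:overview} lists the assumptions and results. Section \ref{sec:exact} proves the convergence theorem, Section \ref{sec:rate} derives the rates, and Section \ref{sec:concl} concludes.

\section{Model and Background}\label{sec:model}

We fix notation for the requests, their popularities and the two caches, following \cite{JNT} where possible.

\subsection{Content Request Process}

There are $n$ contents of unit size and a cache of capacity $C_n\in(0,n)$, with $C_n\to\infty$. The $n$ request streams are mutually independent, stationary and ergodic simple point processes. Stream $i$ has intensity $\lambda_{n,i}\in(0,\infty)$ and a continuous inter-request cdf $G_{n,i}$, whose mean is $1/\lambda_{n,i}$. Its normalization $G^*_{n,i}(z)=G_{n,i}(z/\lambda_{n,i})$ has mean one. For a cdf $F$ we write $\bar F=1-F$. Throughout, there is a continuous cdf $\Psi$ on $[0,\infty)$ with mean $m_\Psi>0$ such that
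\begin{equation}\label{eq:Psi}
\bar G^*_{n,i}(z)\ge\bar\Psi(z)\qquad\text{for all } n,\ i \text{ and } z\geq 0.
\end{equation}

To study content $i$, we place a request for it at time $0$. Formally, $\P$ and $\E$ refer to the Palm probability of stream $i$. Let $X$ be the time since the preceding request for $i$. For $j\ne i$, let $A_j$ be the time since the latest request for $j$. By standard Palm calculus \cite[Sections 1.2--1.4]{BB}, the variables $X$ and $A_j$, $j\ne i$, are mutually independent, $X$ has cdf $G_{n,i}$, and $A_j$ has the continuous cdf
\begin{equation}\label{eq:age}
\hat G_{n,j}(t)=\int_0^{\lambda_{n,j}t}\bar G^*_{n,j}(z)\,dz .
\end{equation}
We use \eqref{eq:age} to define $\hat G_{n,j}$ for $j=i$ as well.

\subsection{Content Popularity}

The popularity of content $i$ is $p_{n,i}=\lambda_{n,i}/\sum_j\lambda_{n,j}$. Let $\bar P_n(k)$ be the total popularity left after the $k$ most popular contents are removed, with $\bar P_n(k)=0$ for $k\ge n$.

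\subsection{TTL Approximation}

Let
\[
S=\#\{j\ne i: A_j<X\}
\]
count the other contents requested since the preceding request for $i$. The request at time $0$ is an LRU hit when $S<C_n$. It is a hit in a TTL cache with timer $t$ when $X\le t$. Thus\footnote{In \cite{JNT} the LRU hit event is $\{X\le\tau_n\}$, where $\tau_n$ is the infimum of those $t$ for which $[-t,0)$ contains requests for at least $C_n$ distinct contents. This event says that every window with $t<X$ contains fewer than $C_n$ distinct contents, so it equals $\{S<C_n\}$, whether or not $C_n$ is an integer.}
\[
H^\LRU_{n,i}=\P[S<C_n],\qquad H^\TTL_{n,i}(t)=\P[X\le t].
\]
The mean occupancy of the TTL cache is
\[
K_n(t)=\sum_{j=1}^n\hat G_{n,j}(t).
\]
By \eqref{eq:age}, $K_n$ is continuous, nondecreasing and concave, starts at $0$ and tends to $n$. It is therefore strictly increasing as long as it is below $n$. The \emph{characteristic time} $T_n>0$ is the unique solution of $K_n(T_n)=C_n$, and
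\begin{equation}\label{eq:TTLhit}
t\le T_n\iff K_n(t)\le C_n .
\end{equation}
The error of the approximation for content $i$ is
\[
\Delta_{n,i}=\bigl|H^\LRU_{n,i}-H^\TTL_{n,i}(T_n)\bigr|.
\]

\section{Overview of Main Results}\label{sec:overview}

The hypotheses of Section \ref{sec:model}, including \eqref{eq:Psi} and $C_n\to\infty$, remain in force throughout. The further assumptions below keep their labels from \cite{JNT}.

\subsection{Assumptions}

\paragraph{Request processes.} Each result uses one of the following conditions.
\begin{itemize}
\item[(R1)] For a given $i$, the family $\{G^*_{n,i}:n\ge i\}$ is equicontinuous.
\item[(R2)] The family $\{G^*_{n,i}:n\ge i\ge1\}$ is equicontinuous.
\item[(R5)] All $G^*_{n,i}$ are Lipschitz with a common constant $L$.
\item[(R6)] For some $B$ and $\rho\in(0,1]$, we have $|G^*_{n,i}(z\pm xz)-G^*_{n,i}(z)|\le Bx$ for all $n$, $i$, $z$ and all $x\in[0,\rho]$.
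\end{itemize}
In terms of the modulus of continuity
\[
\omega_{n,i}(h)=\sup_z\,[G^*_{n,i}(z+h)-G^*_{n,i}(z)],
\]
(R1) says that $\sup_n\omega_{n,i}(h)\to0$ as $h\downarrow0$, and (R2) says that $\sup_{n,i}\omega_{n,i}(h)\to0$.

\paragraph{Popularity distribution and cache size.}
\begin{itemize}
\item[(P1)] There are $\kappa_1>1/m_\Psi$, $\kappa_2\in[0,1)$ and $\gamma\in(0,1)$ such that, for all large $n$,
\begin{equation}\label{eq:P1}
\bar P_n(\lceil\kappa_1C_n\rceil)>\gamma\,\bar P_n(\lfloor\kappa_2C_n\rfloor).
\end{equation}
\end{itemize}
In \cite{JNT} it is also assumed that $C_n\le\beta_1n$ for large $n$, for some $\beta_1<m_\Psi$ (condition (C1)), and that $\kappa_1<1/\beta_1$. We do not need to impose these separately. The value $\kappa_2=1$, admitted there, is treated in Example \ref{ex:endpoint}.

\subsection{Main Results}

The first result is the convergence theorem of \cite{JNT}.

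\begin{result}[Proposition \ref{prop:main}]
Assume (P1). Then $\Delta_{n,i}\to0$ if (R1) holds for content $i$, and $\max_i\Delta_{n,i}\to0$ if (R2) holds.
\end{result}

The second sharpens Propositions 5.1 and 5.2 of \cite{JNT}.

\begin{result}[Proposition \ref{prop:rate}]
Assume (P1). Then $\max_i\Delta_{n,i}$ is $O(C_n^{-1/4})$ under (R5) and $O(C_n^{-1/2})$ under (R6).
\end{result}

\section{Asymptotic Exactness}\label{sec:exact}

Conditions \eqref{eq:Psi} and (P1) enter only through the following fact: multiplying the timer by a suitable constant raises the mean occupancy by at least a fixed factor. The proof is in Section \ref{sec:proof-growth}.

\begin{proposition}\label{prop:growth}
Assume (P1). There are constants $M>1$ and $r>1$, depending only on $\Psi,\kappa_1,\kappa_2,\gamma$, such that for all large $n$,
\begin{equation}\label{eq:growth}
K_n(MT_n)\ge rC_n .
\end{equation}
\end{proposition}

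The main theorem is proved in Section \ref{sec:proof-main}.

\begin{proposition}\label{prop:main}
Assume (P1). If (R1) holds for content $i$, then
\[
\bigl|H^\LRU_{n,i}-H^\TTL_{n,i}(T_n)\bigr|\to0\qquad\text{as }n\to\infty.
\]
If (R2) holds, then
\[
\max_{1\le i\le n}\bigl|H^\LRU_{n,i}-H^\TTL_{n,i}(T_n)\bigr|\to0\qquad\text{as }n\to\infty.
\]
\end{proposition}

Aggregate hit probabilities are averages of the individual ones with weights $p_{n,i}$, so under (P1) and (R2) their difference also tends to zero.

The restriction $\kappa_2<1$ is implicit in \cite{JNT}, where the positive constant required in Lemma 4.10 carries a factor $1-\kappa_2$. The next example shows that no proof can avoid it.

\begin{example}\label{ex:endpoint}
Let all streams be Poisson, so that \eqref{eq:Psi}, (R1) and (R2) hold with $\Psi(z)=1-e^{-z}$. For $n\ge8$, take $C=C_n=\lfloor n/4\rfloor$. Give rate $1$ to content $1$, rate $n$ to $C-1$ other contents, and rate $1/(n-C)$ to each of the remaining $n-C$ ``slow'' contents. Then
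\[
\frac{\bar P_n(2C)}{\bar P_n(C)}=\frac{n-2C}{n-C}\ge\frac23 .
\]
So (C1) and \eqref{eq:P1} hold with $\beta_1=1/4$, $\kappa_1=2$, $\kappa_2=1$ and $\gamma=1/2$.

A request for content $1$ is an LRU hit whenever no slow content has been requested since the preceding request for content $1$. The slow contents have total rate $1$, so $H^\LRU_{n,1}\ge1/2$. On the other hand, for fixed $t>0$,
\[
K_n(t)-C=(n-C)\bigl(1-e^{-t/(n-C)}\bigr)-e^{-t}-(C-1)e^{-nt}\longrightarrow t-e^{-t}.
\]
The limit is positive at $t=0.6$. For large $n$ we thus have $T_n<0.6$ and $H^\TTL_{n,1}(T_n)<1-e^{-0.6}<0.46$. Both conclusions of Proposition \ref{prop:main} fail.
\end{example}

In the proofs we drop the index $n$ where no confusion can arise.

\subsection{Proof of Proposition \ref{prop:growth}}\label{sec:proof-growth}

Since $\int_0^\infty\bar\Psi=m_\Psi>1/\kappa_1$, we can fix $a>0$ with $\theta:=\int_0^a\bar\Psi>1/\kappa_1$. As $\bar\Psi$ is nonincreasing, $\int_0^u\bar\Psi\ge\theta\min\{1,u/a\}$ for all $u\ge0$. Hence \eqref{eq:Psi} and \eqref{eq:age} give
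\begin{equation}\label{eq:sandwich}
\theta\min\{1,\lambda_jt/a\}\le\hat G_j(t)\le\min\{1,\lambda_jt\}.
\end{equation}

Label the contents so that $\lambda_1\ge\dots\ge\lambda_n$, and put $k=\lceil\kappa_1C\rceil$. By \eqref{eq:P1}, $k<n$. The upper bound in \eqref{eq:sandwich}, followed by \eqref{eq:P1}, yields
\begin{equation}\label{eq:tailmass}
C=K(T)\le\kappa_2C+\sum_{j>\lfloor\kappa_2C\rfloor}\lambda_jT\le\kappa_2C+\frac1\gamma\sum_{j>k}\lambda_jT .
\end{equation}
With $b=\kappa_1/(\gamma(1-\kappa_2))$, this says that $\sum_{j>k}b\lambda_jT\ge\kappa_1C$. It follows that
\[
\sum_{j=1}^n\min\{1,b\lambda_jT\}\ge\kappa_1C .
\]
Indeed, if $b\lambda_kT\ge1$, the first $k$ terms all equal $1$. Otherwise, every term with $j>k$ equals $b\lambda_jT$.

The lower bound in \eqref{eq:sandwich} now gives $K(abT)\ge\theta\kappa_1C$. Take $r=\theta\kappa_1>1$ and $M=ab$. Then $M>1$ because $K(MT)>K(T)$. \qed

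\subsection{Proof of Proposition \ref{prop:main}}\label{sec:proof-main}

Let
\[
\xi=\min\{1,|X/T-1|\}
\]
measure the relative distance of the inter-request time from the characteristic time. The first lemma shows that the two caches rarely disagree unless $\xi$ is small. The second shows that $\xi$ is rarely small.

\begin{lemma}\label{lem:compare}
Suppose that \eqref{eq:growth} holds with $M,r>1$, and let $c=(\sqrt r-1)/M$. Then, for every $i$ and with $1/0=\infty$,
\[
\Delta_{n,i}\le\E\min\Bigl\{1,\frac1{c^2C\xi^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $d(t)$ be the probability, given $X=t$, that the request is a hit in exactly one of the two caches. Then $\Delta_{n,i}\le\E\,d(X)$.

Given $X=t$, the variable $S$ is a sum of independent indicators with means $q_j=\hat G_j(t)$, $j\ne i$. Since $K(t)=\sum_{j=1}^nq_j$,
\[
\E\bigl[(S-K(t))^2\mid X=t\bigr]=\sum_{j\ne i}q_j(1-q_j)+q_i^2\le K(t).
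\]
The LRU cache has a hit when $S<C$. By \eqref{eq:TTLhit}, the TTL cache has a hit when $K(t)\le C$. If they disagree, then $C$ lies between $S$ and $K(t)$, so $|S-K(t)|\ge|K(t)-C|$. For $t\ne T$, Markov's inequality gives
\begin{equation}\label{eq:d}
d(t)\le\frac{K(t)}{(K(t)-C)^2}\le\frac1{\bigl(\sqrt{K(t)}-\sqrt C\bigr)^2}=\frac1{C\,(f(t/T)-1)^2},
\end{equation}
where $f(s)=\sqrt{K(sT)/C}$.

The function $f$ is concave and nondecreasing, with $f(1)=1$ and $f(M)\ge\sqrt r$. For $s\in[0,M]\setminus\{1\}$, concavity gives
\[
\frac{f(s)-1}{s-1}\ge\frac{f(M)-1}{M-1}\ge c .
\]
For $s>M$, monotonicity gives $f(s)-1\ge\sqrt r-1\ge c$. Thus $|f(s)-1|\ge c\min\{1,|s-1|\}$ for all $s\ge0$. Substitute this in \eqref{eq:d} and use $d\le1$.
\end{proof}

\begin{lemma}\label{lem:window}
For $0<x\le1/2$, we have $\P[\xi\le x]\le\sqrt x+\omega_{n,i}(4\sqrt x)$.
\end{lemma}

\begin{proof}
Put $Z=\lambda_iX$ and $u=\lambda_iT$, so that $Z$ has cdf $G^*_{n,i}$ and mean one. If $\xi\le x$, then $|Z-u|\le xu\le2xZ$. Hence either $Z\ge1/\sqrt x$ or $|Z-u|\le2\sqrt x$. The first event has probability at most $\sqrt x$, by Markov's inequality. The second has probability at most $\omega_{n,i}(4\sqrt x)$.
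\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Proposition \ref{prop:growth} and the two lemmas, for all large $n$, every $i$ and every $x\in(0,1/2]$,
\[
\Delta_{n,i}\le\P[\xi\le x]+\frac1{c^2C_nx^2}\le\sqrt x+\omega_{n,i}(4\sqrt x)+\frac1{c^2C_nx^2},
\]
where $c>0$ does not depend on $n$ or $i$. Take $x=C_n^{-1/4}$. The right-hand side then tends to zero for the given $i$ under (R1), and uniformly in $i$ under (R2).
\end{proof}

\begin{remark}
Remark 2 of \cite{JNT} notes that (C1) and (P1) may be replaced by the bound $K_n'(t)\ge\phi C_n/T_n$ for $t\le(1+x_0)T_n$, with constants $\phi,x_0>0$. Our proof covers this variant too: integrating the bound gives \eqref{eq:growth} with $M=1+x_0$ and $r=1+\phi x_0$.
\end{remark}

\section{Rate of Convergence}\label{sec:rate}

To obtain rates, we integrate the bound of Lemma \ref{lem:compare} instead of cutting it at a single value of $\xi$.

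\begin{proposition}\label{prop:rate}
Assume (P1). Then
\[
\max_{1\le i\le n}\bigl|H^\LRU_{n,i}-H^\TTL_{n,i}(T_n)\bigr|=
\begin{cases}
O(C_n^{-1/4})&\text{under (R5)},\\
O(C_n^{-1/2})&\text{under (R6)}.
\end{cases}
\]
\end{proposition}

\begin{proof}
Under (R5), Lemma \ref{lem:window} gives $\P[\xi\le x]\le(1+4L)\sqrt x$ for $0<x\le1/2$. Under (R6), for $0<x<\rho$ and $u=\lambda_iT$,
\[
\P[\xi\le x]=G^*_{n,i}(u+xu)-G^*_{n,i}(u-xu)\le2Bx .
\]
Let $\alpha=1/2$ in the first case and $\alpha=1$ in the second. Since probabilities are at most one, there is a constant $D$, independent of $n$ and $i$, such that $\P[\xi\le x]\le Dx^\alpha$ for all $x>0$. By Proposition \ref{prop:growth} and Lemma \ref{lem:compare}, for all large $n$ and every $i$,
\[
\Delta_{n,i}\le\int_0^1\P\bigl[\xi<(c^2Cy)^{-1/2}\bigr]\,dy
\le\frac{D}{(c^2C)^{\alpha/2}}\int_0^1y^{-\alpha/2}\,dy
\le\frac{2D}{(c^2C)^{\alpha/2}}.\qedhere
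\]
\end{proof}

\section{Conclusions}\label{sec:concl}

We have reproved the convergence theorem of Jiang, Nain and Towsley by comparing the two caches on a single request. A second moment limits their disagreement, and concavity reduces the required information about the workload to equicontinuity and the one inequality \eqref{eq:growth}. The same comparison gives their two rates without logarithmic factors.

Independence between streams was used only to identify the conditional mean of $S$ and to bound its conditional variance. This suggests looking for dependent request models in which those two moments can still be controlled.

\end{document}
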